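# Geometric Facet Search algorithm for topic inference with nonparametric proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a geometric algorithm that learns affinely independent topics when the law of the topic proportions is an unknown member of a nonparametric class. The class is defined by three dimension-free conditions: the log-proportions satisfy a Poincaré inequality, their law can be translated at bounded cost in relative entropy, and the proportions have comparable means and bounded normalized moments. Suppose also that suppressing one topic by a factor $h$ costs entropy $O(1+\log(1/h))$, as it does under a Dirichlet law. Then the number of documents, their length and the running time are polynomial in the number of topics, the vocabulary size, the conditioning of the topics and the inverse accuracy. The exponent depends on the constants of the class. Anchor words, nearly pure documents and independence are not needed. Under the three conditions and subexponential tails, documents of bounded length suffice to recover every facet of the topic polytope, and the topic directions in mean square, to any fixed accuracy.

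## 1 Introduction

Polynomial-time guarantees for topic models mostly have one of two origins. The first is the algebra of a particular prior. If the topic proportions are uniform (Anderson et al., 2013), Dirichlet (Anandkumar et al., 2012) or normalized infinitely divisible (Arabshahi and Anandkumar, 2017), a low-order moment tensor decomposes along the topics. The second is that parts of the answer are visible in the data, as anchor words (Arora et al., 2013), nearly pure documents (Bansal et al., 2014; Bhattacharyya and Kannan, 2020) or faces filled by data points (Ge and Zou, 2015).

Convex geometry suggests that neither should be necessary. Whatever the prior, the documents lie in a polytope whose vertices are the topics (Nguyen, 2015). Yurochkin and Nguyen (2016) turned this into the Geometric Dirichlet Means (GDM) algorithm, which clusters the documents and extends rays from the center of the corpus through the centroids. They asked for error bounds, proposed carrying the method over to correlated proportions, and remarked that the documents near the boundary are the ones that matter. Their analysis, like its extension to general simplices by Yurochkin et al. (2019), depends on the symmetry of the Dirichlet law.

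Volume minimization needs no such symmetry. It identifies the topics when the documents are sufficiently scattered (Fu et al., 2018) and comes with error bounds (Chen et al., 2023; Barbarino et al., 2025). These results concern the global optimum of a nonconvex program and leave its computation open.

We show that the boundary of the polytope can be found in polynomial time under a nonparametric prior. Our contributions are as follows.

(i) We give a randomized procedure that lists the supporting hyperplanes at bounded distance from the mean of a high-dimensional distribution. It needs only a dimension-free bound on cumulants, and we derive this bound from a Poincaré inequality.

(ii) We combine the list with a geometric correction in the spirit of GDM. This recovers all topics under conditions (A1)–(A3) below. The cost is polynomial when suppressing a topic is no harder than under a Dirichlet law.

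(iii) For subexponential proportions in this class, we recover the facets, and the topic directions in mean square, to any fixed accuracy. The required document length is independent of the numbers of topics and words.

(iv) We verify the conditions for Dirichlet proportions modulated by an unknown Lipschitz function of a Gaussian vector, and for all bounded reweightings of such laws.

To our knowledge, (ii) is new even for noiseless points whose density lies within constant factors of the uniform density on a simplex.

Section 2 sets up the model. Section 3 contains the algorithm and its guarantees, Section 4 gives examples and comparisons, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Background on topic models

Let $\beta_1,\dots,\beta_K\in\Delta^{V-1}$ be the topics, with $K\ge2$. The proportions $\theta_1,\dots,\theta_M$ of the $M$ documents are independent copies of a random vector $\theta\in\Delta^{K-1}$. Document $m$ consists of $N$ independent words drawn from $p_m=\sum_k\theta_{mk}\beta_k$, and $\bar w_m$ is its vector of word frequencies. From now on $\theta_k$ is a coordinate of the generic vector $\theta$, and $p=\sum_k\theta_k\beta_k$.

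We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, $\|\cdot\|=\|\cdot\|_2$, and $x_-=\max(-x,0)$. The only assumption on the topics is affine independence: for some $\sigma\in(0,1]$,
$$\Big|\sum_k a_k\beta_k\Big|\ge\sigma|a|\qquad\text{whenever }\sum_k a_k=0 .$$

**A nonparametric class of proportions.** We assume that $\theta_k=e^{\xi_k}/\sum_l e^{\xi_l}$ for a random vector $\xi\in\mathbb R^K$, and that the following hold for some $L\ge2$.

- **(A1)** $\operatorname{Var}F(\xi)\le L\,\mathbb E|\nabla F(\xi)|^2$ for all bounded Lipschitz $C^1$ functions $F$.
- **(A2)** $\mathrm{KL}(\xi+s\,\|\,\xi)\le Le^{L|s|}$ for all $s\in\mathbb R^K$, where KL is the relative entropy of the two laws.
- **(A3)** $\mathbb E[K\theta_k]\ge1/L$ and $\|K\theta_k\|_r\le L^r$ for all $k$ and all $r\ge1$.

Condition (A1) is a concentration property that allows dependence among all coordinates. Condition (A2) says that a document remains plausible after a moderate reweighting of its topics. Some such condition is needed, since the law could otherwise live on a smaller simplex. Condition (A3) makes the topics comparably prevalent. The cost of suppressing one topic is
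$$\varphi(s)=\max_k\sup_{0\le u\le s}\mathrm{KL}(\xi-ue_k\,\|\,\xi).$$
For the symmetric Dirichlet law with parameter $\alpha$ we have $\varphi(s)\le\alpha s$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and on their subscripts.

**Convex geometry of topics.** The topic polytope $B=\operatorname{Conv}(\beta_1,\dots,\beta_K)$ has dimension $n=K-1$. Let $\pi_k=\mathbb E\theta_k$. The facet opposite $\beta_k$ is the zero set of
$$t_k=\theta_k/\pi_k .$$
Every affine function on $B$ is $f=\sum_kf_kt_k$ for a unique coefficient vector, which we also call $f$. Thus $|f|$ is the norm of the coefficients, $\|f\|$ is the norm of the random variable $f(\theta)$, and $f_-$ is the negative part of that variable. We have $\mathbb Ef=\sum_kf_k$. The function is nonnegative on $B$ exactly when its coefficients are nonnegative.

## 3 Geometric inference of facets

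### 3.1 A geometric loss for one facet

In high dimension, polynomially many documents occupy a negligible part of $B$. Even so, they reveal approximately which affine functions are nonnegative on $B$.

**Proposition 1.** *Assume (A1)–(A3).*

*(a) Every affine $f$ satisfies $|f|\le C\|f\|$ and $\|f-\mathbb Ef\|_r\le C_r|f|$. In particular, $\|f\|_r\le C_r\|f\|$.*

*(b) For every $\eta>0$ there is $\delta=\delta(\eta,L)>0$ such that, if $\|f_-\|\le\delta\|f\|$, then $\|f-\bar f\|\le\eta\|f\|$ for some affine $\bar f$ that is nonnegative on $B$.*

By (a), $\operatorname{Cov}(p)$ has rank $n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be its nonzero eigenvalues. Write $p=\bar p+AX$, where $\bar p=\mathbb Ep$, the matrix $A$ is $V\times n$, and $X$ is isotropic, meaning that it has mean zero and identity covariance. Then
$$t_k=1+\langle q_k,X\rangle$$
for vectors $q_k\in\mathbb R^n$, which determine $B$. Using (a), fix $R=R(L)\ge1$ such that
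$$|q_k|\le R\ \text{ for all }k,\qquad |f|\le R\|f\|\ \text{ for all }f. \tag{1}$$
In particular, $|q_k-q_l|\ge1/R$ for $k\ne l$.

Define
$$G(q)=\mathbb E\,(1+\langle q,X\rangle)_-^2 .$$
Up to the factor $|q|^2$, this is the mean squared distance from a document to a half-space. It is a one-facet version of the geometric loss of Yurochkin and Nguyen (2016). By (b), a bounded $q$ with small loss is close to $\operatorname{Conv}(q_1,\dots,q_K)$. The computational difficulty is to find the vertices of this set.

### 3.2 Geometric Facet Search algorithm

Let $\kappa_j$ be the $j$th cumulant tensor of $X$. The constants below are fixed in the proof of Theorem 1.

> **Algorithm 1: Geometric Facet Search (GFS)**
>
> **Input:** the documents, $K$, $L$, and an accuracy $\varepsilon$.
>
> 1. **Whiten.** From the first $D$ words of each document, compute estimates $\hat p,\hat A,\hat\kappa_3,\dots,\hat\kappa_D$. Set $x_m=\hat A^+(\bar w_m-\hat p)$.
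> 2. **List.** Repeat $K^C$ times: for each $3\le j\le D$, draw a bounded number of standard Gaussian tensors $\Gamma$ of order $j-2$. Let $W$ be spanned by a bounded number of leading eigenvectors of each matrix $\hat\kappa_j(\cdot,\cdot,\Gamma)$. Add a net of $\{q\in W:|q|\le R\}$ to the list.
> 3. **Screen.** Keep a listed $q$ if $\frac1M\sum_m(1+\langle q,x_m\rangle)_-^2\le\delta^2/2$.
> 4. **Select.** Call a kept $q$ *exposed by $b$* if $|b|\le2R^2$ and $\langle b,q-q'\rangle\ge|q-q'|-7R^2\eta$ for all kept $q'$. Take a maximal $1/(2R)$-separated set of exposed points $\tilde q_k$, with exposing vectors $\tilde b_k$.
> 5. **Correct.** Let $\hat q_k$ maximize $\langle\tilde b_k,q\rangle$ subject to $|q|\le R$ and $1+\langle q,x_m\rangle\ge-R\nu$ for all $m$.
> 6. **Intersect.** Solve $1+\langle\hat q_l,\hat z_k\rangle=0$, $l\ne k$, for $\hat z_k$.
>
> **Output:** $\hat\beta_k=\hat p+\hat A\hat z_k$.

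Step 5 is a geometric correction. Without the norm bound and the slack $\nu$, it is the linear programming dual of extending a ray from the center in direction $-\tilde b_k$ until it leaves the convex hull of the documents. GDM points its rays toward vertices. Here they point toward facets, which the documents come close to.

Steps 4 and 5 are convex programs. Running time counts arithmetic operations, and it suffices to solve these programs and the eigenvalue problems to inverse-polynomial accuracy.

### 3.3 Consistency of Geometric Facet Search

Step 2 addresses a question that makes no reference to topics.

**Problem 1.** *Given the low-order cumulants of an isotropic vector $X\in\mathbb R^n$, produce a short list that approximates an unknown bounded vector $q$ satisfying $1+\langle q,X\rangle\ge0$ almost surely.*

The cumulant tensors need not have any low-rank decomposition. The next two lemmas take its place.

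**Lemma 1.** *Under (A1)–(A3), $|\kappa_j(u,\cdot,\dots,\cdot)|\le C_j|u|$ for all $j\ge3$ and $u\in\mathbb R^n$.*

**Lemma 2.** *Let $\eta\in(0,1)$ and $R\ge1$. There are an integer $D=O(\eta^{-2})$ and a number $\gamma\in(0,1)$, depending only on $\eta$ and $R$, with the following property. Let $X$ be any isotropic vector with finite moments, and suppose that $|q|\le R$ and $1+\langle q,X\rangle\ge0$ almost surely. If $u$ is a unit vector with $\langle q,u\rangle\ge\eta$, then*
$$|\kappa_j(u,u,T)|\ge2\gamma$$
*for some $3\le j\le D$ and some tensor product $T$ of $j-2$ unit vectors.*

Lemma 2 applies in particular when $u$ points along the part of $q$ that has not yet been found. Lemma 1 shows that a Gaussian contraction then finds a fixed fraction of this part with inverse-polynomial probability. Iterating solves Problem 1.

**Proposition 2.** *In the setting of Lemma 2, suppose that $|\kappa_j(v,\cdot,\dots,\cdot)|\le\Lambda|v|$ for all $v$ and all $3\le j\le D$. From symmetric tensors $\hat\kappa_j$ with $|\hat\kappa_j-\kappa_j|\le\gamma$, one can sample in polynomial time, without knowing $q$, a subspace $W$ such that*
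$$\dim W\le C,\qquad\mathbb P\big(\operatorname{dist}(q,W)\le\eta\big)\ge(2n)^{-C}.$$
*Here $C$ depends only on $\eta$, $R$ and $\Lambda$.*

This leads to the main result.

**Theorem 1.** *Assume (A1)–(A3), and let $\varepsilon\in(0,1/2]$. There is $C=C(L)$ such that the following holds. If*
$$M\ge\Big(\frac K{\sigma\varepsilon}\Big)^{C}\exp\big(C\varphi(C\log(K/\varepsilon))\big),\qquad N\ge\Big(\frac K{\sigma\varepsilon}\Big)^{C}\log M,$$
*then GFS runs in time polynomial in $M$, $N$ and $V$, and with probability at least $0.9$ its output satisfies, after relabeling,*
$$\max_k|\hat\beta_k-\beta_k|\le\varepsilon .$$
*In particular, if $\varphi(s)\le L(1+s)$, the topics can be learned with $(KV/\sigma\varepsilon)^{C(L)}$ words and operations.*

### 3.4 Inference from short documents

Step 2 uses only moments of bounded order, and Step 3 can be replaced by a test of the same kind. Short documents therefore suffice for the facets and for the vectors
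$$v_k=\pi_k(\beta_k-\bar p),$$
which span the rays that the clustering step of GDM aims to find.

**Theorem 2.** *Assume (A1)–(A3) and $\|K\theta_k\|_r\le Lr$ for all $k$ and all $r\ge1$. For every $\varepsilon\in(0,1/2]$ there are $N_0$ and $C$, depending only on $L$ and $\varepsilon$, such that the following holds. From $M\ge(K/\sigma)^C$ documents of $N\ge N_0$ words, one can compute in polynomial time affine functions $\hat t_k$ on $\mathbb R^V$ and vectors $\hat v_k$ such that, with probability at least $0.9$ and after relabeling,*
$$\max_k\Big\|\hat t_k(p)-\frac{\theta_k}{\pi_k}\Big\|\le\varepsilon,\qquad\frac1K\sum_k|\hat v_k-v_k|^2\le\varepsilon^2\lambda_1 .$$
*The norm in the first bound is over a fresh $\theta$. For comparison, $|v_k|^2\ge\lambda_n/(4R^2)$ for every $k$.*

Theorem 2 does not locate the vertices along their rays.

## 4 Examples and comparisons

**Proposition 3.** *Let $L_0\ge1$. In each case below, (A1)–(A3) hold with $L$ depending only on $L_0$.*

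*(a) Let $\theta_k\propto Y_k\,e^{\psi_k(Z)}$. Here the $Y_k$ are independent $\mathrm{Gamma}(\alpha_k)$ variables with $1/L_0\le\alpha_k\le L_0$, the vector $Z$ is an independent standard Gaussian of any dimension, and $\psi$ is an $L_0$-Lipschitz map into $\mathbb R^K$ with $|\mathbb E\psi_k(Z)|\le L_0$. Then $\varphi(s)\le L_0s$. If $|\psi_k|\le L_0$ for all $k$, the tail condition of Theorem 2 also holds.*

*(b) Let $\xi$ have density $e^{-U}$ with $I/L_0\preceq\nabla^2U\preceq L_0I$ and $|\mathbb E\xi_k|\le L_0$. Then $\varphi(s)\le L_0s^2/2$.*

*(c) Reweight a law from (a) or (b) by any measurable density with values in $[1/L_0,L_0]$. Then $1+\varphi$ grows by at most a constant factor, and the tail condition is preserved.*

**Correlated proportions.** Case (a) with $\psi=0$ is Latent Dirichlet Allocation with an asymmetric prior. Linear $\psi$ adds any Gaussian correlation structure of bounded operator norm, and general $\psi$ includes Lipschitz neural networks. Theorem 1 is polynomial in all these cases, and the algorithm never estimates $\psi$. Taking $\alpha_k=1$ and $\psi=0$ in (c) gives every density within constant factors of uniform. Case (b) contains the well-conditioned logistic normal model of Blei and Lafferty (2006). There the bound of Theorem 1 is quasi-polynomial in $K/\varepsilon$.

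**Comparison to vertex methods.** By (A3) and Markov's inequality, $\mathbb P(\max_k\theta_k\ge K^{-1/2})\le e^{-c\log^2K}$ for large $K$. With high probability, a corpus of polynomial size therefore contains no document near a vertex. The topics may also have identical supports, so anchor words need not exist.

**Comparison to tensor methods.** Waiting for a rare, favorable Gaussian contraction is a rounding device from tensor decomposition (Barak et al., 2015; Ma et al., 2016; Schramm and Steurer, 2017). In those works the tensor is close to a sum of powers of the unknown vectors. Barak et al. allow dependent coefficients, under sparsity-type conditions and the vanishing of certain mixed moments. Proposition 2 assumes no such structure, because nonnegativity alone provides the signal.

Other ingredients also have precedents. The iteration is an energy increment argument as in Frieze and Kannan (1999). Lemma 1 adapts the recursive use of the Poincaré inequality by Kothari and Steinhardt (2017) and Liu and Li (2022). The loss $G$ appears in nonnegative independent component analysis (Plumbley, 2003), and Step 4 is a variant of the robust vertex test of Arora et al. (2012).

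## 5 Discussion

Within the class considered here, the prior can be left unspecified. The cumulants serve only to restrict the search to polynomially many subspaces of bounded dimension. The facets are then identified by the constraint that proportions are nonnegative, and their accuracy comes from the documents near the boundary.

The exponent $C(L)$ is very large, so the result concerns computational possibility, and we report no experiments. The exponent is not uniform over Dirichlet parameters that tend to zero with $K$, or over corpora made of well-separated subpopulations. It would be interesting to allow arbitrary mixtures of laws from our class. We also do not know whether documents of bounded length determine the vertices, beyond their directions, uniformly in $K$.

## A Supplementary material

### A.1 Two preliminary tools

**Reweighting.** Let $\theta^s$ be the proportions obtained from $\xi+s$, and let $f^s$ have coefficients $f_ke^{s_k}$. Then
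$$f(\theta^s)=\frac{f^s(\theta)}{\sum_l\theta_le^{s_l}}. \tag{2}$$
The data processing inequality gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-1$ for every event $E$. Hence
$$\mathbb P(\theta^s\in E)\ge a\quad\Longrightarrow\quad\mathbb P(\theta\in E)\ge\exp\Big(-\frac{1+\mathrm{KL}(\xi+s\|\xi)}a\Big). \tag{3}$$

**Polynomials.** Put $y=K\theta$. For every polynomial $P$ on $\mathbb R^K$ and every $r\in\{2,4,8,\dots\}$,
$$\|P(y)-\mathbb EP(y)\|_r\le C_r\Big(\sum_l\|\partial_lP(y)\|_{4r}^2\Big)^{1/2}. \tag{4}$$

To prove this, let $F(\xi)=P(y)-\mathbb EP(y)$. For $r\ge4$, apply (A1) to $|F|^{r/2}$ and use Hölder's inequality:
$$\|F\|_r^r\le\|F\|_{r/2}^r+\tfrac{Lr^2}4\|F\|_r^{r-2}\,\big\||\nabla F|\big\|_r^2 .$$
Dividing by $\|F\|_r^{r-2}$ gives $\|F\|_r^2\le\|F\|_{r/2}^2+\frac{Lr^2}4\||\nabla F|\|_r^2$. Iterating down to $r=2$ gives $\|F\|_r\le r\sqrt L\,\||\nabla F|\|_r$.

Set $a_l=y_l\,\partial_lP(y)$. Then $\partial_kF=a_k-\theta_k\sum_la_l$, so $|\nabla F|\le2S|a|$, where $S=(K^{-1}\sum_ky_k^2)^{1/2}\ge1$. By (A3) and the inequalities of Minkowski and Hölder,
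$$\|S\|_{2r}\le L^{2r},\qquad\big\||a|\big\|_{2r}^2\le\sum_l\|y_l\|_{4r}^2\|\partial_lP(y)\|_{4r}^2 .$$
One more use of Hölder's inequality proves (4).

### A.2 Proof of Proposition 1

Since $t_k=y_k/\mathbb Ey_k$ and $\mathbb Ey_k\ge1/L$, inequality (4) for linear $P$ gives
$$\|f-\mathbb Ef\|_r\le C_r|f|. \tag{5}$$

*Claim.* Let $H\ge1$ and $a>0$. If $|f|\le H$, $|\mathbb Ef|\le H$, $0\le\tau\le H$ and $\sum_kf_ke^{-\tau f_k}\le-a$, then $\|f_-\|\ge c_{H,a}$.

Take $s=-\tau f$, so that $|s|\le H^2$. Then $|f^s|\le He^{H^2}$ and $|\mathbb Ef^s|\le H+\tau e^{H^2}|f|^2$. By (5), $\|f^s\|\le C_H$. Moreover,
$$a\le-\mathbb Ef^s\le a/2+\|f^s\|\;\mathbb P(f^s\le-a/2)^{1/2},$$
so $\mathbb P(f^s\le-a/2)\ge c_{H,a}$. On this event (2) gives $f(\theta^s)\le-ae^{-H^2}/2$. Now (3) and (A2) bound $\mathbb P(f\le-ae^{-H^2}/2)$ from below by a constant, which proves the claim.

(a) It remains to bound $\|f\|$ from below when $|f|=1$. This is immediate if $|\mathbb Ef|\ge1/6$. Otherwise, since $x(1-e^{-x})\ge x^2/3$ for $|x|\le1$,
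$$\sum_kf_ke^{-f_k}=\mathbb Ef-\sum_kf_k(1-e^{-f_k})\le-\tfrac16 .$$
The claim gives $\|f\|\ge\|f_-\|\ge c$.

(b) Let $\|f\|=1$, so that $|f|\le C$ and $|\mathbb Ef|\le1$. Fix $\tau\ge1$ and $a\in(0,1]$. If $\|f_-\|\le\delta$ with $\delta$ small enough in terms of $\tau,a,L$, the claim forces
$$\sum_kf_ke^{-\tau f_k}>-a. \tag{6}$$
Define $h_k=f_ke^{-\tau\max(f_k,0)}$. Checking the two signs of $f_k$ separately gives
$$f_k-h_k\ge0,\qquad h_k\ge f_ke^{-\tau f_k},\qquad\tau h_k^2\le f_k(1-e^{-\tau f_k}).$$
Summing and using (6), we get $\mathbb Eh>-a$ and $\tau|h|^2\le1+a\le2$. The function $\bar f=f-h+\max(\mathbb Eh,0)$ is nonnegative on $B$. By (5),
$$\|f-\bar f\|\le\|h-\mathbb Eh\|+a\le C\tau^{-1/2}+a.$$
Choose $\tau$ and $a$ so that the right side is at most $\eta$. ∎

We record some consequences. For $u\in\mathbb R^n$, the centered function $\langle u,X\rangle$ has coefficients of norm at most $R|u|$. Therefore
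$$X=J(y-\mathbb Ey)\quad\text{for a matrix }J\text{ with }\|J\|_{\rm op}\le C. \tag{7}$$
It follows that $|X|\le CK$ on all of $B$ and that $\lambda_n\ge(c\sigma/K)^2$. Also $\|A\|_{\rm op}^2=\lambda_1\le1$.

### A.3 Proofs of technical lemmas

**Proof of Lemma 1.** Define symmetric tensor-valued polynomials $\mathcal A_j$, the Appell polynomials of $y$, by
$$\frac{e^{\langle s,x\rangle}}{\mathbb Ee^{\langle s,y\rangle}}=\sum_{j\ge0}\frac1{j!}\langle s^{\otimes j},\mathcal A_j(x)\rangle .$$
For a symmetric tensor $T$ of order $j$, let $P_T=\langle T,\mathcal A_j\rangle$ and $T_l=T(e_l,\cdot,\dots,\cdot)$. Comparing coefficients gives, for $j\ge1$,
$$\mathbb EP_T(y)=0,\qquad\partial_lP_T=jP_{T_l},\qquad\mathbb E[\langle u,y\rangle P_T(y)]=\kappa^y_{j+1}(u,T).$$
Here $\kappa^y$ denotes the cumulants of $y$, and the last identity comes from differentiating $\log\mathbb Ee^{\langle s,y\rangle}$ in direction $u$.

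Since $\sum_l|T_l|^2=|T|^2$, induction on $j$ in (4), simultaneously for all $r$, gives $\|P_T(y)\|_r\le C_{j,r}|T|$. By Cauchy–Schwarz,
$$|\kappa^y_{j+1}(u,T)|\le\|\langle u,y-\mathbb Ey\rangle\|\,\|P_T(y)\|\le C_j|u||T|.$$
Taking $T=\kappa^y_{j+1}(u,\cdot,\dots,\cdot)$ proves the bound for $y$. Multilinearity and (7) transfer it to $X$. ∎

**Proof of Lemma 2.** Let $i=\lceil4/\eta^2\rceil$ and $D=2i+1$. Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and put $P=(h_{i-1}-h_i)/\sqrt2$. For a standard normal $Z$, the three-term recurrence gives $\mathbb EP(Z)^2=1$ and $\mathbb E[ZP(Z)^2]=-\sqrt i$.

By assumption,
$$\mathbb E\big[(1+\langle q,X\rangle)\,P(\langle u,X\rangle)^2\big]\ge0. \tag{8}$$
By the moment–cumulant formula, the left side is a polynomial, depending only on $i$, in $\langle q,u\rangle$ and the numbers
$$\kappa_j(u,\dots,u),\qquad\kappa_j(q,u,\dots,u),\qquad3\le j\le D.$$
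When these numbers vanish, the polynomial takes its Gaussian value $1-\sqrt i\,\langle q,u\rangle\le-1$. Since $\langle q,u\rangle$ lies in the compact interval $[\eta,R]$, continuity and (8) show that one of them has absolute value at least some $\gamma'(\eta,R)\in(0,1)$. Take $T=u^{\otimes(j-2)}$ or $T=(q/|q|)\otimes u^{\otimes(j-3)}$, and set $\gamma=\gamma'/(2R)$. ∎

### A.4 Proof of Proposition 2

Increase $\Lambda$ by one, so that the $\hat\kappa_j$ satisfy the same bound. Let $\ell=\lceil16\Lambda^2/\gamma^2\rceil$.

Start from $W=\{0\}$ and perform $\lceil32\Lambda^2\gamma^{-2}\log(R/\eta)\rceil$ rounds. In each round, for each $3\le j\le D$, draw a tensor $\Gamma$ of order $j-2$ with independent standard normal entries. Add to $W$ the span of the $\ell$ eigenvectors of $H_j(\Gamma)=\hat\kappa_j(\cdot,\cdot,\Gamma)$ whose eigenvalues are largest in absolute value. If $n\le\ell$, simply take $W=\mathbb R^n$. In either case the dimension of $W$ is bounded.

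Condition on the rounds so far. Let $v$ be the component of $q$ orthogonal to $W$, and suppose that $|v|>\eta$. The unit vector $u=v/|v|$ satisfies $\langle q,u\rangle=|v|$. Lemma 2 therefore gives $j$ and a product $T$ of unit vectors with
$$|\langle u,H_j(T)u\rangle|\ge\gamma,\qquad|H_j(T)|\le\Lambda. \tag{9}$$
For the second bound, contract $\hat\kappa_j$ with one factor of $T$ and apply the hypothesis. Further contractions with unit vectors cannot increase the Frobenius norm.

We use the following bound for Gaussian matrix series (Tropp, 2015, Chapter 4). For symmetric $n\times n$ matrices $S_i$ and independent standard normal $g_i$,
$$\mathbb E\Big\|\sum_ig_iS_i\Big\|_{\rm op}\le\Big(2\log(2n)\,\Big\|\sum_iS_i^2\Big\|_{\rm op}\Big)^{1/2}.$$
For the matrix slices $S_i$ of $\hat\kappa_j$ and any unit vector $x$, we have $\sum_i|S_ix|^2=|\hat\kappa_j(x,\cdot,\dots,\cdot)|^2\le\Lambda^2$. Hence $\mathbb E\|H_j(\Gamma)\|_{\rm op}\le\Lambda\sqrt{2\log2n}$.

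Write $\Gamma=gT+\Gamma'$, where $g=\langle\Gamma,T\rangle$ is standard normal and independent of $\Gamma'$. By Jensen's inequality, the same expectation bound holds for $\Gamma'$. Consequently, with probability at least $(2n)^{-C}$,
$$\|H_j(\Gamma')\|_{\rm op}\le2\Lambda\sqrt{2\log2n}\quad\text{and}\quad g\ge16\Lambda\gamma^{-1}\sqrt{2\log2n}.$$

On this event, $H=H_j(\Gamma)/g$ is within $\gamma/8$ of $H_j(T)$ in operator norm. By (9), $|Hu|\ge7\gamma/8$ and $\|H\|_{\rm op}\le2\Lambda$. The $(\ell+1)$th singular value of $H$ is at most $\Lambda/\sqrt\ell+\gamma/8\le3\gamma/8$. If $\Pi$ projects onto the $\ell$ leading eigenvectors, then
$$7\gamma/8\le|Hu|\le2\Lambda|\Pi u|+3\gamma/8,$$
so $|\Pi u|\ge\gamma/(4\Lambda)$. After the round,
$$\operatorname{dist}(q,W)^2\le|v-\Pi v|^2\le\Big(1-\frac{\gamma^2}{16\Lambda^2}\Big)|v|^2 .$$

Call a round successful if this decrease occurs or the distance is already at most $\eta$. If every round succeeds, the final distance is at most $\eta$. Multiplying the boundedly many conditional probabilities proves the proposition. ∎

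### A.5 Proof of Theorem 1

Set $\eta=1/(100R^5)$ and $\rho=c\varepsilon K^{-3}$, and let $\nu=c'\rho$. The constants $c$ and $c'$ will be taken small enough.

By Proposition 1(b), after rescaling $\bar f$ to have mean one, we can choose $\delta\in(0,\eta]$ such that
$$|q|\le R,\ \ G(q)\le\delta^2\quad\Longrightarrow\quad\operatorname{dist}\big(q,\operatorname{Conv}(q_1,\dots,q_K)\big)\le\eta. \tag{10}$$
Let $\eta_0=\delta/4$, and take $D$ and $\gamma$ from Lemma 2 with accuracy $\eta_0$.

**Step 1.** The tensor product of the indicator vectors of the first $j$ words of a document has norm one and expectation $\mathbb Ep^{\otimes j}$. Its symmetrized average over the documents thus has mean squared error at most $1/M$. With probability at least $0.99$, all these errors for $j\le D$ are at most $C_DM^{-1/2}$.

Let $\hat p$ be the estimated mean. Form $\hat A$ from the top $n$ eigenvectors of the estimated covariance, scaled by the square roots of their eigenvalues. The true covariance has rank $n$, with $\lambda_n\ge(c\sigma/K)^2$. By the Davis–Kahan theorem and perturbation of the matrix square root, we can rotate the coordinates of $X$ so that the errors in $\hat p$, $\hat A$ and $\hat A^+$ are at most
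$$\nu_0=(K/\sigma)^{C_D}M^{-1/2}.$$
The moments and cumulants of $X$ of order at most $D$ are fixed tensor polynomials in $A^+$ and the moments of $p$. After enlarging $C_D$, their plug-in estimates also have Frobenius error at most $\nu_0$. The rotation depends on the data, which is harmless because all sampling events used below are rotation invariant.

We have $\mathbb E|\bar w_m-p_m|\le N^{-1/2}$. By the bounded differences inequality, $\max_m|\bar w_m-p_m|\le C\sqrt{\log M/N}$ with probability at least $0.99$. Writing $X_m=A^+(p_m-\bar p)$, the assumptions on $M$ and $N$ give
$$\max_m|x_m-X_m|\le\nu,\qquad\max_{3\le j\le D}|\hat\kappa_j-\kappa_j|\le\gamma .$$

**Step 2.** By Lemma 1, Proposition 2 applies to each $q_k$. Sample $K^C$ independent subspaces and take $\eta_0$-nets of their balls of radius $R$. Each net has bounded size. With probability at least $0.99$, every $q_k$ is within $2\eta_0$ of a listed point.

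**Step 3.** Since $|X|\le CK$, symmetrization and the contraction principle give
$$\mathbb E\sup_{|q|\le R}\Big|\frac1M\sum_m(1+\langle q,X_m\rangle)_-^2-G(q)\Big|\le CK^{3/2}M^{-1/2}.$$
Replacing $X_m$ by $x_m$ changes the average by at most $CK\nu$. With probability at least $0.99$, the screening statistic is therefore uniformly within $\delta^2/4$ of $G$.

Since $t_k\ge0$, we have $G(q)\le|q-q_k|^2$, so listed points within $2\eta_0$ of $q_k$ are kept. Every kept point has $G(q)\le\delta^2$. By (10) we obtain the following.

$(*)$ Every kept point is within $\eta$ of $\operatorname{Conv}(q_1,\dots,q_K)$, and every $q_k$ is within $\eta$ of a kept point.

**Step 4.** Let $Q$ be the $K\times K$ matrix with rows $(1,q_k^\top)$. Then $|Q^\top f|=\|f\|$, so (1) gives $\|Q^{-1}\|_{\rm op}\le R$. Let $z_k=A^+(\beta_k-\bar p)$. The $k$th column of $Q^{-1}$ is $(\pi_k,b_k)$, where $b_k=\pi_kz_k$. In particular $|b_k|\le R$. For any convex combination $q'=\sum_la_lq_l$,
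$$\langle b_k,q_k-q'\rangle=1-a_k\ge\frac{|q_k-q'|}{2R}. \tag{11}$$
By $(*)$ and (11), a kept point within $\eta$ of $q_k$ is exposed by $2Rb_k$. This holds even with $6R^2\eta$ in place of $7R^2\eta$.

Conversely, let $q$ be exposed by $b$. Testing against a kept point near $q_l$ gives
$$\langle b,q-q_l\rangle\ge|q-q_l|-10R^2\eta\qquad\text{for all }l. \tag{12}$$
Average (12) with the weights of a convex combination that lies within $\eta$ of $q$. This shows that $|q-q_k|\le12R^2\eta$ for some $k$. Substituting back into (12),
$$\langle b,q_k-q_l\rangle\ge\frac1R-46R^4\eta\ge\frac1{2R}\qquad\text{for }l\ne k. \tag{13}$$

The exposed points thus form $K$ nonempty groups, within distance $0.12/R$ of the respective $q_k$. The $q_k$ are at least $1/R$ apart, so Step 4 selects exactly one point from each group. After relabeling, $|\tilde q_k-q_k|\le12R^2\eta$ and $\tilde b_k$ satisfies (13).

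**Step 5.** Fix $k$ and define the linear functional
$$\mathcal D(f)=\sum_lf_l\langle\tilde b_k,q_k-q_l\rangle=\langle\tilde b_k,q_k\rangle\,\mathbb Ef-\langle\tilde b_k,\mathbb E[fX]\rangle .$$
It satisfies $\mathcal D(t_k)=0$ and $|\mathcal D(f)|\le4R^3\|f\|$. We first show that, for some $\delta_1=\delta_1(L)>0$,
$$g_k=0,\ \ \|g_-\|\le\delta_1\|g\|\quad\Longrightarrow\quad\mathcal D(g)\ge\frac{\|g\|}{8R^2}. \tag{14}$$

Let $\|g\|=1$, and take $\delta_1=\delta(\eta_1,L)$ from Proposition 1(b). Then $\|g-\bar g\|\le\eta_1$ for some $\bar g$ with nonnegative coefficients. By (1), $\bar g_k\le R\eta_1$. Since $\|t_l\|\le2R$, we also have $\sum_l\bar g_l\ge(1-\eta_1)/(2R)$. Now (13) gives
$$\mathcal D(g)\ge\frac1{2R}\Big(\frac{1-\eta_1}{2R}-R\eta_1\Big)-4R^3\eta_1 .$$
For small $\eta_1$ this proves (14).

Next fix any $q$ satisfying
$$|q|\le R,\qquad\langle\tilde b_k,q_k-q\rangle\le\frac\rho{25R^3},\qquad|q-q_k|>\rho. \tag{15}$$
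We show that $q$ is infeasible in Step 5. Write $f=1+\langle q,X\rangle=f_kt_k+g$, where $g_k=0$ and $f_k=1-\mathbb Eg$. Then
$$\rho<\|f-t_k\|\le3R\|g\|,\qquad\mathcal D(g)=\langle\tilde b_k,q_k-q\rangle<\frac{\|g\|}{8R^2}.$$
By (14), $\|g_-\|>\delta_1\|g\|$. Since $\|g\|_4\le C\|g\|$, the Paley–Zygmund inequality applied to $g_-^2$ gives constants $c_1,c_2$ with
$$\mathbb P(g\le-2c_1\rho)\ge2c_2 .$$

We now suppress topic $k$. Because $|f_k|\le2R^2$ and $\mathbb Et_k=1$, the choice $s=\log(C/\rho)$ ensures that $\mathbb P(|f_k|e^{-s}t_k>c_1\rho)\le c_2$. Therefore
$$f^{-se_k}=f_ke^{-s}t_k+g\le-c_1\rho$$
with probability at least $c_2$. For this shift the denominator in (2) is at most one. Hence (3) gives
$$\mathbb P(f\le-c_1\rho)\ge\mu,\qquad\text{where }\mu=\exp\big(-(1+\varphi(s))/c_2\big).$$

Half-spaces in $\mathbb R^n$ have VC dimension $K$. Since $s\le C\log(K/\varepsilon)$, the assumption on $M$ gives $M\ge CK/\mu^2$. By the Vapnik–Chervonenkis theorem, with probability at least $0.99$, every half-space of mass at least $\mu$ contains some $X_m$. On this event, each $q$ satisfying (15) has an index $m$ with
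$$1+\langle q,x_m\rangle\le-c_1\rho+R\nu<-R\nu ,$$
provided $c'$ is small. So $q$ is infeasible.

The vector $q_k$ is feasible. It follows that $|\hat q_k-q_k|\le\rho$ for every $k$, even if the program is solved only to additive error $\rho/(25R^3)$.

**Step 6.** The matrix $\hat Q$ with rows $(1,\hat q_k^\top)$ satisfies $|\hat Q-Q|\le\sqrt K\rho$. Hence $\|\hat Q^{-1}-Q^{-1}\|_{\rm op}\le2R^2\sqrt K\rho$. The point $\hat z_k$ is obtained by dividing the last $n$ entries of the $k$th column of $\hat Q^{-1}$ by its first entry. Since $\pi_k\ge1/(LK)$, we get $|\hat z_k-z_k|\le CK^{5/2}\rho$. Finally, $\|A\|_{\rm op}\le1$ and $|z_k|\le CK$ give
$$|\hat\beta_k-\beta_k|\le CK^{5/2}\rho+CK\nu_0\le\varepsilon .$$

The failure probabilities sum to less than $0.1$, and every step takes polynomial time. ∎

### A.6 Proof of Theorem 2

Take $\eta=\varepsilon/(100R^5)$ and choose $\delta$ as in (10). We construct a screening test that uses only moments.

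The Laguerre polynomial $\mathcal L_i(x)=\sum_{j\le i}\binom ij(-x)^j/j!$ satisfies $\mathcal L_i(x)\ge i|x|$ for $x\le0$. It also satisfies $|\mathcal L_i(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, §7.21). Since $\|t_k\|_r\le L^2r$, we have $\mathbb Ee^{at_k}\le2$ for $a=1/(2eL^2)$. Define
$$\Phi(x)=\big(\mathcal L_i(ax)/(ai)\big)^2,\qquad i=\lceil4/(a\delta)\rceil .$$
Then $\Phi(x)\ge x_-^2$ for all real $x$, and $\mathbb E\Phi(t_k)\le2/(ai)^2\le\delta^2/8$.

By Proposition 1(a), the function $\tilde G(q)=\mathbb E\Phi(1+\langle q,X\rangle)$ is Lipschitz on $\{|q|\le R\}$, with a constant depending only on $L$ and $\varepsilon$. Choose $\eta_0\le\eta/2$ so that $\tilde G(q)\le\delta^2/4$ whenever $|q|\le R$ and $|q-q_k|\le2\eta_0$. Take $D$ from Lemma 2 with accuracy $\eta_0$, and set $N_0=\max(D,2i)$.

Run Step 1 with moments up to order $N_0$, and then run Step 2. The points $x_m$ are not needed. For $M\ge(K/\sigma)^C$, the moment estimates give $\tilde G$ to within $\delta^2/4$, uniformly on the ball. Keep a listed point if its estimate is at most $\delta^2/2$. Since $G\le\tilde G$, statement $(*)$ holds again, and Step 4 yields
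$$|\tilde q_k-q_k|\le12R^2\eta\le\frac\varepsilon{8R^3}.$$
Set $\hat t_k(p)=1+\langle\tilde q_k,\hat A^+(p-\hat p)\rangle$. Uniformly on $B$, the vector $\hat A^+(p-\hat p)$ is within $C(K/\sigma)\nu_0$ of $X$. This proves the first bound.

For the second, let $\tilde Q$ have rows $(1,\tilde q_k^\top)$. Let $S$ minimize $|S\tilde Q-I|$ subject to $\|S\|_{\rm op}\le R$, which is a convex program. Since $Q^{-1}$ is feasible, $|SQ-I|\le2R|\tilde Q-Q|$. Therefore
$$|S-Q^{-1}|\le2R^2|\tilde Q-Q|\le\varepsilon\sqrt K/4 .$$
Let $\hat b_k$ consist of the last $n$ entries of the $k$th column of $S$, and set $\hat v_k=\hat A\hat b_k$. Since $v_k=Ab_k$,
$$|\hat v_k-v_k|\le\sqrt{\lambda_1}\,|\hat b_k-b_k|+R\nu_0 .$$
As $\sqrt{\lambda_1}\ge c\sigma/K$, enlarging $C$ makes the last term at most $\varepsilon\sqrt{\lambda_1}/2$. The second bound follows. Finally, (11) with $q'=q_l$, $l\neq k$, gives $|b_k|\ge1/(2R)$, so $|v_k|^2\ge\lambda_n/(4R^2)$. ∎

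### A.7 Proof of Proposition 3

In this section, constants depend only on $L_0$.

(a) Take $\xi_k=\psi_k(Z)+\log Y_k$. Each $\log Y_k$ has a log-concave density on the line and bounded variance. Such a law has Poincaré constant at most twelve times its variance (Bobkov, 1999). Tensorization with the Gaussian vector $Z$, followed by a Lipschitz map, gives (A1).

Direct calculation gives $\mathrm{KL}(\log Y_k+s_k\,\|\,\log Y_k)=\alpha_k(e^{s_k}-1-s_k)$. Adding the independent vector $\psi(Z)$ cannot increase relative entropy. This gives (A2) and $\varphi(s)\le L_0s$.

Let a bar denote the average of the $K$ coordinates. The arithmetic–geometric mean inequality and Jensen's inequality give
$$y_k\le\min\big(K,e^{\xi_k-\bar\xi}\big),\qquad\log\mathbb Ey_k\ge\mathbb E\xi_k-\log\max_l\mathbb Ee^{\xi_l}\ge-C. \tag{16}$$
If $K<4rL_0$, then $\|y_k\|_r\le4rL_0$. Otherwise, independence and Jensen's inequality give
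$$\Big\|\prod_lY_l^{-1/K}\Big\|_{2r}\le\max_l\big(\mathbb EY_l^{-1/(2L_0)}\big)^{2L_0}\le C .$$
Since $\|Y_k\|_{2r}\le Cr$, it follows that $\|y_k\|_r\le Cr\,\|e^{\psi_k-\bar\psi}\|_r$. The last norm is at most $e^{Cr}$ by Gaussian concentration, and at most $C$ if $\psi$ is bounded. This proves (A3) and the tail condition.

(b) The Bakry–Émery criterion gives (A1) and Gaussian concentration of Lipschitz functions of $\xi$. Then (A3) follows from (16). Since $\mathbb E\nabla U(\xi)=0$,
$$\mathrm{KL}(\xi+s\|\xi)=\mathbb E[U(\xi+s)-U(\xi)]\le L_0|s|^2/2 .$$

(c) Reweighting multiplies the Poincaré constant by at most $L_0^2$. It changes the expectation of a nonnegative variable by a factor of at most $L_0$. Let $P_s$ and $P_s'$ be the laws of $\xi+s$ before and after reweighting. Then
$$\mathrm{KL}(P_s'\|P_0')\le2\log L_0+L_0\,\mathbb E_{P_s}\Big(\log\frac{dP_s}{dP_0}\Big)_+\le2\log L_0+L_0\big(1+\mathrm{KL}(P_s\|P_0)\big).$$
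This gives (A2) and the statement about $\varphi$. ∎
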